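# Worst-Case Rates of a Weighted Hybrid Conjugate Gradient Method With and Without Its Adaptive Step on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive weighted hybrid conjugate gradient (AWHCG) method of Jong, Kim and Ri keeps the coefficient of the anti-gradient above a positive constant. Its convergence proof does not need this adaptive step, and we ask what the step contributes. We consider convex functions on a Hilbert space that have a minimizer and a Lipschitz gradient. With the step, the iterates are bounded and the objective gap is $O(1/k)$ for all weights, with dimension-free constants. Without it, the same holds if the Fletcher-Reeves weight satisfies $w_2\le1$. This threshold is sharp. Let $w_1$ be the Hestenes-Stiefel weight, let $\tau_1,\tau_2$ be the safeguard parameters, and put $T=w_2/\tau_2$. If $w_2>1$, $w_1\ge4$ and $20\le T\le w_1/(2\tau_1)$, then without the step the iterates can tend to infinity while the gap decays no faster than $k^{-10/T}$. For a fixed Armijo constant, the order $1/T$ of this exponent is exact.

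**Keywords:** Convex optimization, Conjugate gradient methods, Backtracking line search, Worst-case complexity, Lower bounds

## 1. INTRODUCTION

We study the problem

$$\min_{x\in H}f(x),\tag{1}$$

where $H$ is a real Hilbert space, for example $R^n$, and $f$ is differentiable. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A two-term conjugate gradient (CG) method has the form

$$x_{k+1}=x_k+t_kd_k,\qquad d_0=-g_0,\qquad d_k=-l_kg_k+\beta_kd_{k-1}.\tag{2}$$

The step size is chosen as follows.

**Algorithm 1 (Armijo backtracking).** For fixed $\rho\in(0,1/2)$ and $\alpha\in(0,1)$, let $t_k$ be the largest $t\in\{1,\alpha,\alpha^2,\dots\}$ such that

$$f(x_k+td_k)\le f_k+\rho t\langle g_k,d_k\rangle.\tag{3}$$

The Fletcher-Reeves (FR) and Hestenes-Stiefel (HS) methods take $l_k=1$. Zhang et al. [2] and Stanimirović et al. [3] choose $l_k$ so that $\langle g_k,d_k\rangle=-\|g_k\|^2$, which allows $l_k\le0$. Jong, Kim and Ri [1] combine this direction with a weighted HS-FR parameter and add an adaptive step that enforces $l_k\ge\theta>0$. Their convergence proof remains valid when that step is deleted. We ask whether the step improves any worst-case guarantee.

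For smooth convex $f$, directions that give sufficient descent and have length $O(\|g_k\|)$ are known to yield an $O(1/k)$ rate. The constant involves the diameter of a level set (see, e.g., [4]), which may be infinite, or far larger than the distance to a solution. For steepest descent, Burachik et al. [5] and Kiwiel and Murty [6] control the iterates without bounded level sets. Ghadimi et al. [7] obtain convex rates for heavy-ball methods with prescribed momentum below one. CG parameters depend on the iterates and may exceed one. Complexity results for them include restarted methods on nonconvex functions [8] and exact searches on strongly convex functions [9].

On the negative side, Gilbert and Nocedal [10] showed that allowing $|\beta_k|$ to exceed the FR parameter by a fixed factor can destroy convergence. Their example is nonconvex, and the safeguards of [1] exclude that type of failure. Bolte and Pauwels [11] constructed bounded, nonconvergent iterates of steepest descent with exact searches on a convex function. Ma and Zhang [12] proved a lower bound for predetermined heavy-ball schedules, which decays faster than $1/k$.

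We obtain the following bounds on $f_k-\min f$. Their constants depend only on the algorithm parameters, the Lipschitz constant and the initial distance to a minimizer.

| Method | Upper bound | Lower bound |
|---|---|---|
| With the adaptive step, any weights | $O(1/k)$ | |
| Without it, $w_2\le1$ | $O(1/k)$ | |
| Without it, $w_2>1$, under (11) | $O(k^{-\rho/(3T)})$ | $\Omega(k^{-10/T})$ |

For example, keep the values $w_1=4$, $\tau_1=0.01$ and $\tau_2=0.02$ of [1], and raise $w_2$ from $1$ to any value in $(1,4]$. Accuracy $\varepsilon$ then takes $O(\varepsilon^{-1})$ iterations with the adaptive step, and can take $\Omega(\varepsilon^{-5})$ without it. We know of no earlier example in which a CG method with a uniform angle condition is polynomially slower than $1/k$ on this class.

Section 2 defines the two methods, Section 3 proves the upper bounds, and Section 4 constructs the slow example. Section 5 concludes.

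## 2. THE WEIGHTED HYBRID CG METHODS

Fix positive parameters $w_1,w_2,\tau_1,\tau_2,\lambda_0,\theta$, and put $T_1=w_1/\tau_1$ and $T=w_2/\tau_2$. We omit stopping tolerances and assume $g_k\ne0$ for all $k$.

**Algorithm 2 (AWHCG method [1]).** Use (2) and Algorithm 1, with the following coefficients for $k\ge1$.

*Hybrid step.* Set $\beta_k=\max\{0,\min\{w_1\beta_k^{HS1},w_2\beta_k^{FR1}\}\}$, where

$$\beta_k^{HS1}=\frac{\langle y_{k-1},g_k\rangle}{\max\{\langle y_{k-1},d_{k-1}\rangle,\tau_1\|g_k\|\|d_{k-1}\|\}},\qquad
\beta_k^{FR1}=\frac{\|g_k\|^2}{\max\{\|g_{k-1}\|^2,\tau_2\|g_k\|\|d_{k-1}\|\}}.$$

*Adaptive step.* Set $\lambda_k=\max\{\lambda_{k-1},\ \theta-\beta_k\langle g_k,d_{k-1}\rangle/\|g_k\|^2\}$.

*Direction step.* Set $l_k=\lambda_k+\beta_k\langle g_k,d_{k-1}\rangle/\|g_k\|^2$.

The adaptive step is Step 5 in [1]. We write **WHCG** for the method in which it is replaced by $\lambda_k\equiv1$. Thus WHCG uses the direction of [2,3].

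**Assumption 1.** *The function $f$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $z$.*

We use the notation

$$\Delta_k=f_k-f_{k+1},\qquad\delta_k=f_k-f(z),\qquad r_k=\|x_k-z\|.$$

**Lemma 1.** *For both methods there are constants $0<c_1\le1\le c_2$, depending only on the parameters, such that*

$$-\langle g_k,d_k\rangle\ge c_1\|g_k\|^2,\qquad\|d_k\|\le c_2\|g_k\|.\tag{4}$$

*For WHCG one may take $c_1=1$ and $c_2=\sqrt{1+T^2}$. Under Assumption 1, there is $c_3>0$, depending also on $L$, such that*

$$\Delta_k\ge c_3\|g_k\|^2\ge c_3\delta_k^2/r_k^2.\tag{5}$$

**Proof.** For $k\ge1$ we have $d_k=-\lambda_kg_k+\beta_kd_{k-1}^\perp$, where $d_{k-1}^\perp$ is the component of $d_{k-1}$ orthogonal to $g_k$. Also $0\le\beta_k\le T\|g_k\|/\|d_{k-1}\|$. In AWHCG this gives $\lambda_0\le\lambda_k\le\max\{\lambda_0,\theta+T\}$. These facts imply (4).

By the descent lemma, $t_k\ge\min\{1,2\alpha(1-\rho)c_1/(Lc_2^2)\}$. Now (5) follows from (3) and $\delta_k\le\|g_k\|r_k$. ∎

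**Lemma 2.** *AWHCG satisfies $l_k\ge\theta$. Under Assumption 1, WHCG with $w_2\le1$ satisfies*

$$l_k\ge\min\{1/2,\ L^{-1}(1+2T_1)^{-2}\}.$$

**Proof.** The first claim is immediate from the adaptive step.

For WHCG, $\beta_k\le T_1\|y_{k-1}\|/\|d_{k-1}\|$. Hence $l_k\ge1/2$ if $2T_1\|y_{k-1}\|\le\|g_k\|$. Otherwise $\|g_{k-1}\|\le(1+2T_1)\|y_{k-1}\|$. Cocoercivity of $\nabla f$ and $t_{k-1}\le1$ then give

$$h:=\frac{\langle y_{k-1},d_{k-1}\rangle}{\|g_{k-1}\|^2}\ge\frac1{L(1+2T_1)^2}.$$

Write $\beta_k=b\|g_k\|^2/\|g_{k-1}\|^2$, so that $0\le b\le1$. Then $l_k=1-b+bh\ge\min\{1,h\}$. ∎

## 3. CONVERGENCE ANALYSIS

Assumption 1 holds throughout this section. In Lemmas 3 and 4 we consider either of the two cases of Lemma 2, and decrease $c_1$ so that $l_k\ge c_1$. Put $M=c_2^2/(\rho c_1^2)$. From (3), (4) and $t_k\le1$,

$$\|g_k\|\|s_k\|\le M\Delta_k,\qquad\|s_k\|^2\le t_k\|d_k\|^2\le c_1M\Delta_k.\tag{6}$$

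The lower bound on $l_k$ enters only through the next lemma.

**Lemma 3.** *Let $i\le j$ and $0<\zeta<1/2$. If $M\Delta_k\le\zeta\delta_k$ for $i\le k<j$, then*

$$(1-2\zeta)r_j\le r_i+\sqrt{M\delta_i}.$$

**Proof.** The case $j=i$ is trivial, and if $r_j\le r_{j-1}$ we may replace $j$ by $j-1$. So suppose that $j>i$ and $r_j>r_{j-1}$. Then $\langle d_{j-1},x_j-z\rangle>0$.

Put $p=x_j+\zeta(z-x_j)$ and $\pi_k=\langle d_k,x_{k+1}-p\rangle$. Thus $\pi_{j-1}>0$. For $i\le k<j$, convexity gives

$$\langle g_k,x_k-p\rangle\ge f_k-f(p)\ge\delta_k-(1-\zeta)\delta_j\ge\zeta\delta_k\ge M\Delta_k.$$

By (2) and (6), for $i<k<j$,

$$\pi_k=\beta_k\pi_{k-1}-l_k\langle g_k,x_k-p\rangle+t_k\|d_k\|^2\le\beta_k\pi_{k-1}.$$

Since $\beta_k\ge0$, backward induction shows that $\pi_k>0$ for $i\le k<j$. Summing the identities

$$\|x_k-p\|^2=\|x_{k+1}-p\|^2-2t_k\pi_k+\|s_k\|^2$$

gives $\|x_i-p\|^2\le\zeta^2r_j^2+M\delta_i$. The claim follows from $(1-\zeta)r_j=\|p-z\|\le r_i+\|x_i-p\|$. ∎

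**Lemma 4.** *Suppose that $\|s_m\|\le h$ for $i\le m\le k$, and let $\ell=\sum_{m=i}^k\|s_m\|$. Then*

$$\Delta_k\le\delta_i(2h/\ell)^{1/(2M)}.$$

**Proof.** We may assume $\ell>2h$. Put $F_m=f_m-f_{k+1}$ and $S_m=\sum_{j=m}^k\|s_j\|$. Convexity gives $F_m\le\|g_m\|S_m$, so (6) implies $\Delta_m/F_m\ge\|s_m\|/(MS_m)$.

Let $m^*\le k$ be the first index with $S_{m^*}\le2h$. For $i\le m<m^*$, the number $u=\|s_m\|/S_m$ is at most $1/2$. Therefore

$$\frac{F_{m+1}}{F_m}\le e^{-u/M}\le(1-u)^{1/(2M)}=\Big(\frac{S_{m+1}}{S_m}\Big)^{1/(2M)}.$$

Multiply these inequalities and use $\Delta_k\le F_{m^*}$ and $F_i\le\delta_i$. ∎

**Theorem 1.** *Under Assumption 1, consider AWHCG with any weights, or WHCG with $w_2\le1$. There is $C$, depending only on the parameters and $L$, such that*

$$r_k\le Cr_0,\qquad\delta_k\le Cr_0^2/k\qquad(k\ge1).\tag{7}$$

*Moreover, $x_k$ converges weakly to a minimizer.*

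**Proof.** Fix an index $i$ and $\eta\in(0,1)$. Let $i_0=i$, and let $i_{m+1}$ be the first $k>i_m$ with $\delta_k<\delta_{i_m}/2$, or $\infty$ if there is none. Put $b=2^{-1/(8M)}$ and

$$\zeta_m=\tfrac12\eta(1-b)b^m,\qquad h_m=\sqrt{M\delta_{i_m}},\qquad\ell_m=2h_m(2M/\zeta_m)^{2M}.$$

By (6), every step from $i_m$ onward has length at most $h_m$.

Take a finite $j\in[i_m,i_{m+1}]$. Let $i'$ be the largest index in $[i_m,j]$ with $\sum_{k=i_m}^{i'-1}\|s_k\|\le\ell_m$. For $i'\le k<j$, Lemma 4 gives $M\Delta_k\le\zeta_m\delta_{i_m}/2\le\zeta_m\delta_k$. Lemma 3 on $[i',j]$ yields

$$(1-2\zeta_m)r_j\le r_{i_m}+\ell_m+h_m\le r_{i_m}+2\ell_m.\tag{8}$$

We have $\prod_m(1-2\zeta_m)\ge1-\eta$. Since $\delta_{i_m}\le2^{-m}\delta_i$, we also have $\ell_m=O(\eta^{-2M}2^{-m/4}\sqrt{\delta_i})$, with a constant depending only on $M$. Chaining (8), we obtain

$$(1-\eta)r_j\le r_i+C_M\eta^{-2M}\sqrt{\delta_i}\qquad(j\ge i).\tag{9}$$

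Taking $i=0$ and $\eta=1/2$, and using $\delta_0\le Lr_0^2/2$, proves the first bound in (7). By (5), $\delta_{k+1}^{-1}-\delta_k^{-1}\ge c_3/r_k^2$, which proves the second.

In (9), let $j\to\infty$, then $i\to\infty$, and then $\eta\to0$. This gives $\limsup r_k\le\liminf r_k$, so the distance to each minimizer converges. Every weak cluster point is a minimizer, by weak lower semicontinuity. These two properties imply weak convergence (Opial's lemma [13]). ∎

**Theorem 2.** *Under Assumption 1, WHCG with any weights satisfies*

$$\delta_k\le Cr_0^2k^{-1/(1+2A)}\quad(k\ge1),\qquad A=\sqrt{1+T^2}/\rho,\tag{10}$$

*where $C$ depends only on the parameters and $L$. If $T\ge20$, then $1/(1+2A)\ge\rho/(3T)$.*

**Proof.** By (3) and (4), $\|s_k\|\le A\Delta_k/\|g_k\|\le Ar_k\Delta_k/\delta_k$. Hence

$$r_{k+1}\le r_ke^{A\Delta_k/\delta_k}\le r_k(\delta_k/\delta_{k+1})^A,$$

and so $r_k\le r_0(\delta_0/\delta_k)^A$. Substitution in (5) gives

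$$\delta_{k+1}^{-1-2A}-\delta_k^{-1-2A}\ge\Delta_k\delta_k^{-2-2A}\ge c_3r_0^{-2}\delta_0^{-2A}.$$

Sum over $k$ and use $\delta_0\le Lr_0^2/2$. The last claim follows from $\rho+2\sqrt{1+T^2}\le3T$. ∎

## 4. A WORST-CASE EXAMPLE

In this section we assume

$$w_2>1,\qquad w_1\ge4,\qquad20\le T\le T_1/2.\tag{11}$$

**Theorem 3.** *Under (11), there are a function on $\ell^2$ satisfying Assumption 1, a starting point and a constant $c>0$ such that WHCG accepts $t_k=1$ at every iteration and*

$$\|x_k\|\to\infty,\qquad\delta_k\ge cr_0^2k^{-10/T}\quad(k\ge1).\tag{12}$$

*The constants $c$ and $L$ depend only on the parameters. For each $k\ge2$, the inequality at iteration $k$ also holds for a coercive convex function on $R^n$ with $n=O(\log k)$, with the same $c$ and $L$.*

Following Powell [14], we prescribe the iterates first and construct the function afterwards. The iterates follow an expanding polygon (Lemma 5). Along each edge, a small oscillation of period three prevents the HS term from restarting the method (Lemma 6).

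Call an update *clipped* if $\beta_k=T\|g_k\|/\|d_{k-1}\|$. A clipped WHCG update gives $d_k=\mathcal D(g_k,d_{k-1}/\|d_{k-1}\|)$, where

$$\mathcal D(g,u)=-\Big(1+T\frac{\langle g,u\rangle}{\|g\|}\Big)g+T\|g\|u.\tag{13}$$

### 4.1. The polygon

Put

$$\chi=1-2/T^2,\qquad\Lambda=1+1/T,\qquad S=T/\sqrt5,\qquad I=\lceil0.4T\rceil.$$

Choose linearly independent unit vectors $v_m\in\ell^2$, $m\in\mathbb Z$, with $\langle v_m,v_j\rangle=\chi^{(m-j)^2}$. Equally spaced translates of a normalized Gaussian in $L^2(R)$ have such a Gram matrix. Choose them so that some unit vector $e$ is orthogonal to them all. Define

$$P_m=\sum_{j<m}\Lambda^jv_j,\qquad n_m=\frac{T^2}2(v_m-v_{m-1}),\qquad a_m=\omega n_m+(1-\omega)v_m,$$

where $\omega=\sqrt{(S^2-1)/(T^2-1)}\in(0.44,0.45)$. Direct calculation gives

$$\|n_m\|=T,\quad\|a_m\|=S,\quad\langle n_m,v_m\rangle=\langle a_m,v_m\rangle=1,\quad\langle n_m,v_{m-1}\rangle=-1.$$

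For $j<m$ we have $\langle n_m,v_j\rangle<0$, and hence $\langle a_m,v_j\rangle<1$.

**Lemma 5.** *There is $z\perp e$ with the following property. Let $m\ge0$ and $p\in\{n_m,a_m\}$, or let $m=0$ and $p=T^2v_0$. Then:*

1. *$\langle p,v_j\rangle\ge0$ for $j\ge m$, and $\langle p,v_j\rangle\ge1.1$ for $m<j<m+I$.*
2. *$\sum_{m<j<m+I}\langle p,v_j\rangle\ge0.054T^2$.*
3. *$\langle p,z-x\rangle\ge0.054T^2\Lambda^m$ for all $x\in[P_m,P_{m+1}]$.*

**Proof.** For $i\ge0$,

$$\langle n_m,v_{m+i}\rangle=\sum_{h=i^2}^{(i+1)^2-1}\chi^h>0.$$

Since $I\le0.45T$, we have $\chi^h\ge0.595$ for $h\le I^2$. For $0<i<I$, it follows that $\langle n_m,v_{m+i}\rangle\ge3(0.595)$ and $\langle a_m,v_{m+i}\rangle\ge0.595(1+2\omega)>1.1$. Moreover,

$$\sum_{0<i<I}\langle n_m,v_{m+i}\rangle\ge\frac{T^2}2\big(1-\exp(-0.32)\big)-1\ge0.134T^2.$$

The sum for $a_m$ is at least $\omega$ times this. Thus parts 1 and 2 hold for $n_m$ and $a_m$. For $T^2v_0$ they follow directly from $\chi^h\ge0.595$.

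Let

$$Q=\sum_{i\ge1}\chi^{i^2}\Lambda^{-i}\le\int_0^\infty\exp(-2t^2/T^2)\,dt<0.63T.$$

Then $\langle v_m,P_m\rangle=Q\Lambda^m$ and $\langle v_{m-1},P_m\rangle=(1+Q)\Lambda^{m-1}$. Hence

$$-\langle n_m,P_m\rangle=\frac{T^2}2\Lambda^{m-1}(1-Q/T)\ge0.176T^2\Lambda^m,$$

$$-\langle a_m,P_m\rangle\ge(0.44\cdot0.176T^2-0.56\cdot0.63T)\Lambda^m\ge0.059T^2\Lambda^m.$$

Take $z=T\sum_j(1-|j|/W)_+v_j$. Then $\langle v_m,z\rangle\ge0$ and $\langle v_0,z\rangle\ge T$. Also $|\langle v_m-v_{m-1},z\rangle|\le(T/W)\sum_{i\in\mathbb Z}\chi^{i^2}$, so we can fix $W$ with $|\langle n_m,z\rangle|\le1$ for all $m$.

For $p\in\{n_m,a_m\}$ we obtain $\langle p,z-x\rangle\ge(0.059T^2-2)\Lambda^m\ge0.054T^2\Lambda^m$. For $p=T^2v_0$, use $\langle v_0,z-x\rangle\ge T-Q-1>1$. ∎

### 4.2. Motion along an edge

**Lemma 6.** *Let $v,a,e'\in R^3$ satisfy $\|v\|=\|e'\|=\langle a,v\rangle=1$, $\|a\|=S$ and $e'\perp v,a$. For every small $\epsilon>0$ there are a convex function $\Phi$ on $R^3$ with Lipschitz gradient and points $X_1,X_2,\dots$ with the following properties.*

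1. *The sequences $G_j=\nabla\Phi(X_j)$ and $D_j=X_{j+1}-X_j$ have period three, and $D_1+D_2+D_3\perp e'$.*
2. *The WHCG update maps $(G_{j-1},D_{j-1},G_j)$ to $D_j$. It is clipped for $j\equiv1\pmod3$.*
3. *As $\epsilon\to0$,*
$$G_j\to\bar G_j=-a+S\bar\xi_je',\qquad D_j\to\|\bar G_j\|^2v,\qquad\Phi(X_j)-\Phi(X_{j+1})\to\|\bar G_j\|^2$$
*uniformly in $j$, where $\bar\xi_1=-2$, $0<\bar\xi_2<1/2$ and $\bar\xi_3=2$.*

**Proof.** Indices are taken modulo three. Fix $\xi_1=-2$, and regard $\kappa,\xi_2,\xi_3,\zeta>0$ as unknowns. Put $\nu_j=1+\xi_j^2$ and $(b_1,b_2,b_3)=\epsilon(\zeta,1,-1-\zeta)$. Define

$$\beta_j=\frac{\nu_j(\xi_j+b_j)}{\xi_j\nu_{j-1}+b_{j-1}(1+\xi_{j-1}\xi_j)},\qquad G_j=(1,\xi_j,0),\qquad D_j=(-\nu_j-\xi_jb_j,\ b_j,\ \kappa_j),$$

where $\kappa_3=\kappa\nu_3$, $\kappa_1=\beta_1\kappa_3$ and $\kappa_2=\beta_2\kappa_1$.

We have $\langle G_j,D_j\rangle=-\|G_j\|^2$, and $D_j-\beta_jD_{j-1}$ is orthogonal to $(-\xi_j,1,0)$. If $\beta_1\beta_2\beta_3=1$, its third coordinate also vanishes, so it is parallel to $G_j$. In that case $D_j$ is the WHCG direction for the parameter $\beta_j$.

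Put $K_j=\beta_j\|D_{j-1}\|/\|G_j\|$, and consider the system

$$K_1=T,\qquad K_2=T_1\frac{\xi_2(\xi_2+2)}{\nu_2},\qquad K_3=T,\qquad\frac{\ln(\beta_1\beta_2\beta_3)}\epsilon=0.\tag{14}$$

At $\epsilon=0$ we have $\beta_j=\nu_j/\nu_{j-1}$, $D_j=\nu_j(-1,0,\kappa)$ and $K_j=\sqrt{(1+\kappa^2)\nu_j}$. In particular, the last expression in (14) extends smoothly to $\epsilon=0$. There the system is equivalent to

$$\sqrt{1+\kappa^2}=S,\qquad\frac{\xi_2(\xi_2+2)}{(1+\xi_2^2)^{3/2}}=\frac S{T_1},\qquad\xi_3=2,\qquad\zeta h_1+h_2-(1+\zeta)h_3=0,$$

where $h_j=(\xi_j^{-1}-\xi_{j+1}^{-1})/\nu_j$.

The left side of the second equation has positive derivative on $[0,1/2]$ and runs from $0$ to $2/\sqrt5$. So that equation has a root $\bar\xi_2\in(0,1/2)$. Since $h_1<0$ and $h_2>h_3=1/5$, the last equation has a root $\zeta>0$. The Jacobian with respect to $(\kappa,\xi_2,\xi_3,\zeta)$ is triangular with nonzero diagonal. The implicit function theorem therefore solves (14) for small $\epsilon$.

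We check that the hybrid step selects $\beta_j$. Since $\langle G_j-G_{j-1},D_{j-1}\rangle=O(\epsilon)$, its output, multiplied by $\|D_{j-1}\|/\|G_j\|$, is the minimum of

$$T,\qquad T_1\frac{\xi_j(\xi_j-\xi_{j-1})}{\nu_j},\qquad(w_2+o(1))K_j.$$

The third number exceeds $K_j$ because $w_2>1$. For $j=1,3$, the second exceeds $3T_1/5>T$. For $j=2$, the second equals $K_2$, which tends to $T\sqrt{(1+\bar\xi_2^2)/5}<T$. So the minimum is $K_j$ in each case.

Start from $X_1=0$. The second coordinate of $X_j$ cycles through $0<b_1<b_1+b_2$. Let $\psi'$ be the piecewise linear function taking the values $\xi_1<\xi_2<\xi_3$ at these points and constant beyond them. Then $\Phi(X)=X^{(1)}+\psi(X^{(2)})$ is convex with Lipschitz gradient, $\nabla\Phi(X_j)=G_j$, and $\Phi(X_j)-\Phi(X_{j+1})=\nu_j+O(\epsilon)$.

Finally, multiply points and gradients by $S$ and values by $S^2$, which preserves the update. This proves the lemma for $v=(-1,0,\sqrt{S^2-1})/S$, $a=(-S,0,0)$ and $e'=(0,1,0)$. Every admissible triple is isometric to this one. ∎

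### 4.3. Construction of the objective

We use a known interpolation result [15,16] and include its short proof.

**Lemma 7.** *Suppose that a family $(x_i,f_i,g_i)$ in $H\times R\times H$ satisfies*

$$B(i,k):=f_i-f_k-\langle g_k,x_i-x_k\rangle\ge\frac{\|g_i-g_k\|^2}{2L}\quad\text{for all }i,k.\tag{15}$$

*Then some convex $f$ with $L$-Lipschitz gradient has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

**Proof.** Let $h(x)=\sup_k\{f_k+\langle g_k,x-x_k\rangle+\|g_k\|^2/(2L)\}$. By (15), the supremum at $x_i-g_i/L$ is attained at $k=i$. So $g_i$ is a subgradient of $h$ there. The Moreau envelope $f(x)=\min_u\{h(u)+\frac L2\|x-u\|^2\}$ has the required properties. ∎

**Proof of Theorem 3.** All asymptotic notation refers to $\epsilon\to0$ with the parameters fixed. It is uniform in the indices, because the Gram matrix of the $v_m$ is shift invariant.

*Step 1: stages.* Put $q=1-20/T^2$ and $\gamma_m=\epsilon(q/\Lambda)^m$. Fix an integer $J\ge1$ such that

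$$\mu:=(\Lambda/q)^{1/(J+1)}<\min\{w_2,1.05\}.$$

Let $J_m=J$ for $m\ge1$, and fix an integer $J_0$ with $\mu^{J_0}\ge T^2$.

Divide the indices $k\ge0$ into consecutive stages $m=0,1,\dots$. Stage $m$ consists of $J_m$ *entry* indices followed by $3N_m$ *cyclic* indices, where

$$N_m=\Big\lceil\frac{\Lambda^m}{\gamma_m(\|D_1\|+\|D_2\|+\|D_3\|)}\Big\rceil.$$

Assign to each index a number $\sigma_k$. The entry indices receive $\gamma_m\mu^{J_m},\dots,\gamma_m\mu$ in this order, and the cyclic indices receive $\gamma_m$. Thus $\sigma_{k+1}=\sigma_k/\mu$ unless $k$ and $k+1$ are both cyclic.

*Step 2: gradients and directions.* Let $E_m:R^3\to\ell^2$ be the linear isometry taking $(v,a,e')$ to $(v_m,a_m,e)$. Put $u_m=E_mD_3/\|D_3\|=v_m+o(1)$. For $k$ in stage $m$ we define $g_k$ and $d_k$, together with a nominal gradient $\bar g_k$.

(a) For $k=0$, let $\bar g_0=-\sigma_0v_0$ and $g_0=-d_0=-\sigma_0u_0$.

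(b) For the first index of a stage $m\ge1$, let $\bar g_k=-\sigma_kn_m$. By (13), $\mathcal D(\bar g_k,v_{m-1})=T^2\sigma_kv_m$.

To perturb this identity, note that if $u,u'$ are orthonormal and $-g/\|g\|=-u\sin\varphi+u'\cos\varphi$, then $\mathcal D(g,u)$ is turned from $u$ towards $u'$ by the angle

$$\varphi+\arctan\frac1{T\cos\varphi}.$$

This angle is continuous and strictly increasing on $[0,\pi/2)$, and the nominal value is $\varphi=\arcsin(1/T)$. Hence there is $g_k=\bar g_k+o(\sigma_k)$ in the span of $u_{m-1},u_m$ such that $d_k:=\mathcal D(g_k,u_{m-1})$ is a positive multiple of $u_m$.

(c) For the other entry indices, let $\bar g_k=\sigma_k(-a_m\pm2Se)$, with alternating signs ending in $+$. Let $g_k=\sigma_kE_mU(-a\pm2Se')$, where $U$ is a rotation that takes $v$ to $D_3/\|D_3\|$ and tends to the identity. Then $\langle g_k,u_m\rangle=-\|g_k\|/T$. Set $d_k=\mathcal D(g_k,u_m)=T\|g_k\|u_m$.

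(d) For the $j$th cyclic index, let $\bar g_k=\gamma_mE_m\bar G_j$, $g_k=\gamma_mE_mG_j$ and $d_k=\gamma_mE_mD_j$.

In every case,

$$g_k=\bar g_k+o(\sigma_k),\qquad d_k=\frac{\|\bar g_k\|^2}{\sigma_k}v_m+o(\sigma_k),\qquad\langle\bar g_k,v_m\rangle=-\sigma_k.\tag{16}$$

The quantities $\|g_k\|$, $\|d_k\|$, $\sigma_k$ and $\gamma_m$ agree up to constant factors. Apart from its $e$-component, $-\bar g_k$ equals $bp$ for some $b\ge\gamma_m$ and some $p$ covered by Lemma 5.

*Step 3: the directions obey WHCG.* Between cyclic indices this is Lemma 6. For every other $k\ge1$, it suffices to show that the update is clipped.

Replace the vectors by their leading terms in (16). Then $\|g_k\|=T\sigma_k$ and $\sigma_{k-1}=\mu\sigma_k$, so

$$\beta^*:=\frac{T\|g_k\|}{\|d_{k-1}\|}=\mu\frac{\|g_k\|^2}{\|g_{k-1}\|^2}<w_2\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.$$

If both $g_{k-1}$ and $g_k$ have an $e$-component, these have opposite signs and $\langle g_{k-1},g_k\rangle<0$. Otherwise, the Cauchy-Schwarz inequality gives $\langle g_{k-1},g_k\rangle\le\mu\sigma_k^2ST$. Also $|\langle g_k,d_{k-1}\rangle|=\sigma_k\|d_{k-1}\|$. Therefore

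$$\langle y_{k-1},g_k\rangle\ge(1-\mu/\sqrt5)\|g_k\|^2,\qquad\langle y_{k-1},d_{k-1}\rangle\le(1+\mu)\sigma_k\|d_{k-1}\|.$$

By (11) and $\mu<1.05$,

$$\frac{w_1\beta_k^{HS1}}{\beta^*}\ge\Big(1-\frac\mu{\sqrt5}\Big)\min\Big\{\frac{w_1}{1+\mu},\frac{T_1}T\Big\}>1.03.$$

Both comparisons with $\beta^*$ are strict and scale invariant. They persist for small $\epsilon$, so the update is clipped.

*Step 4: points and values.* Set $x_0=P_0$ and $x_{k+1}=x_k+d_k$. If $k$ and $k+1$ are the $j$th and $(j+1)$th cyclic indices of stage $m$, put $\Delta_k=\gamma_m^2(\Phi(X_j)-\Phi(X_{j+1}))$. Otherwise put $\Delta_k=\frac12(\sigma_k+\sigma_{k+1})\|d_k\|$. In both cases,

$$\Delta_k=(1+o(1))\frac{\sigma_k+\sigma_{k+1}}2\|d_k\|>\frac12\|g_k\|^2.\tag{17}$$

Stage $m$ has total length $(1+o(1))\Lambda^m$ and total decrease $(1+o(1))\gamma_m\Lambda^m$, where $\gamma_m\Lambda^m=\epsilon q^m$. Define $f_k=\sum_{j\ge k}\Delta_j$. For $k$ in stage $m$,

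$$f_k\le(0.05T^2+o(1))\gamma_m\Lambda^m,\qquad\operatorname{dist}(x_k,[P_m,P_{m+1}])=o(\Lambda^m).\tag{18}$$

Add to the data the triple $(x_*,f_*,g_*)=(z,0,0)$, with $z$ from Lemma 5.

*Step 5: verification of (15).* Two cyclic indices of the same stage satisfy (15) with the Lipschitz constant of $\nabla\Phi$, since (15) is invariant under the scaling used. For every other pair $i\ne k$, we show that $B(i,k)\ge c'\max\{\sigma_i,\sigma_k\}^2$ with a uniform $c'>0$, where $\sigma_*=0$. This gives (15) for a large enough $L$.

By (17), $B(i,*)=f_i\ge\Delta_i$ has the required bound. Now let $k$ lie in stage $m$. There are four cases.

*Case 1: $i<k$.* Here

$$B(i,k)=\sum_{j=i}^{k-1}\big(\Delta_j+\langle g_k,d_j\rangle\big).$$

If $k$ is cyclic, let $k_0$ be the first cyclic index of its stage, and discard the terms $j\ge k_0$. Their sum is $B(k_0,k)\ge0$.

Each remaining term has $\sigma_j\ge\mu\sigma_k$ and $\sigma_{j+1}\ge\sigma_k$. Since $-\langle\bar g_k,v_h\rangle\le\sigma_k$ for $h\le m$, (16) and (17) bound that term below by

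$$\big(\tfrac12(\sigma_j-\sigma_k)-o(\sigma_j)\big)\|d_j\|\ge c'\sigma_j^2.$$

The term $j=i$ is among them.

*Case 2: $i>k$, and $i$ lies before stage $m+I$.* Here

$$B(i,k)=\sum_{j=k}^{i-1}\big(-\langle g_k,d_j\rangle-\Delta_j\big).$$

If $k$ is cyclic, let $k_1$ be the last index of its stage, and discard the terms $j<k_1$. Their sum is $B(k_1,k)\ge0$.

At least one term from stage $m$ remains. Each such term has $\sigma_j\le\sigma_k$ and $\sigma_{j+1}\le\sigma_k/\mu$, so it is at least $c'\sigma_k^2$ by (16) and (17). The terms from later stages are positive, since Lemma 5(1) gives $-\langle g_k,d_j\rangle\ge(1.1-o(1))\gamma_m\|d_j\|$, while $\sigma_j\le\gamma_m$.

*Case 3: $i$ lies in stage $m+I$ or later.* Complete cycles have zero displacement along $e$. So the $e$-components contribute $O(\gamma_m^2)=o(\gamma_m\Lambda^m)$ to $\langle g_k,x_i-x_k\rangle$.

The remaining components of the vectors of stage $h$, and of their leading terms, lie in $V_h=\operatorname{span}\{v_{h-2},v_{h-1},v_h\}$. For $h\ge m$, unit vectors in $V_m$ and $V_h$ have inner product $O(\chi^{(h-m-2)^2})$. Passing to the leading terms therefore causes a total error of

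$$o(\gamma_m)\sum_{h\ge m}\Lambda^h\chi^{(h-m-2)^2}=o(\gamma_m\Lambda^m).$$

By Lemma 5(1) and (2),

$$-\langle g_k,x_i-x_k\rangle\ge(0.054T^2-o(1))\gamma_m\Lambda^m.\tag{19}$$

With (18) and $f_i\ge0$, this gives $B(i,k)\ge(0.004T^2-o(1))\gamma_m\Lambda^m\ge c'\sigma_k^2$.

*Case 4: $i=*$.* Lemma 5(3), (16) and (18) give (19) with $x_i=z$. We conclude as in Case 3.

*Step 6: the rate.* Fix a sufficiently small $\epsilon$, and let $f$ be given by Lemma 7. Then $z$ is a minimizer and $f(z)=0$. By (17), the trial step $t=1$ always satisfies (3). Step 3 and induction show that WHCG generates exactly the points $x_k$.

For $k$ in stage $m$, (18) gives $\langle v_m,x_k\rangle\ge Q\Lambda^m/2$. Hence $\|x_k\|\to\infty$. For $k\ge1$ in stage $m$, we also have $f_k\ge c''q^m$ and $k\ge c''(\Lambda^2/q)^m$ for some $c''>0$. When $m\ge1$, the second bound follows from $k\ge N_{m-1}$.

Thus $f_k$ is at least a constant times $k^{-s}$, where

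$$s=\frac{\ln(1/q)}{2\ln\Lambda+\ln(1/q)}\le\frac{10(T+1)}{T^2+10T-10}<\frac{10}T.$$

Here we used $\ln(1/q)\le20/(T^2-20)$ and $\ln\Lambda\ge1/(T+1)$. This proves (12).

For the finite-dimensional statement, let $k$ lie in stage $m$, so that $m=O(\log k)$. Restrict $f$ to the span of $z,P_0,e,v_{-1},\dots,v_m$. This subspace contains all iterates and gradients up to index $k$, so the run is unchanged up to that index. To obtain coercivity, add half the squared distance to a ball containing $z,x_0,\dots,x_k$. This leaves those iterates and the minimizer $z$ unchanged. Replacing $L$ by $L+1$ throughout completes the proof. ∎

**Remark 1.** At every cyclic index of the example, $l_k=o(1)$. These are the long, nearly straight runs that the bound $l_k\ge\theta$ excludes.

## 5. CONCLUSION

On smooth convex problems with a minimizer, the adaptive step of [1] guarantees bounded iterates and a dimension-free $O(1/k)$ rate for all weights. For $w_2\le1$, which includes the value tested in [1], these properties hold without it. For $w_2>1$ under (11), deleting the step can send the iterates to infinity. It also raises the worst-case iteration count to $\varepsilon^{-\Theta(T)}$ for fixed $\rho$ and sufficiently large $L$, although sufficient descent and a uniform angle condition still hold.

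We have not determined the exact exponent between $\rho/(3T)$ and $10/T$, or the worst-case rate of WHCG for $w_2>1$ outside (11).
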